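\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,braket,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}

\title{Quantum Query Algorithms and Lower Bounds\\ for Composition with Arbitrary Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many quantum query lower bounds, including those of Chen and de Wolf for Lasso and Ridge regression, hide each bit of a string $x$ in an instance of a Boolean function $g$ and then invoke a composition theorem. Such theorems were known when the outer problem is a function or an efficiently verifiable relation. We show that no assumption on the outer problem is needed.

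Let $g$ be any non-constant partial Boolean function, with bounded-error quantum query complexity $Q(g)$. If the instances are drawn from suitable distributions, then the output state of every $T$-query algorithm can be reproduced to within $\delta$ by $O(T/Q(g)+\log(1/\delta))$ queries to $x$ itself. Conversely, $k$ queries to $x$ can be simulated to within $\delta$ by $O((k+\log(1/\delta))Q(g))$ queries to arbitrary instances. Hence composition with $g$ multiplies the query complexity $k$ of every relation by $\Theta(Q(g))$, up to an additive change in the error probability. This change can be any positive constant, or as small as $2^{-k}$, but it cannot be zero. The analogous statement for randomized algorithms is known to be false. We also extend the first simulation to every finite family of distributions that are pairwise hard to distinguish from unlimited samples.
\end{abstract}

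\section{Introduction}

\subsection{Composed problems}

A standard way to build a hard problem is to take two problems and put one inside the other. The \emph{outer} problem $f$ has input $x\in\{0,1\}^n$. We are not given $x$, but only query access to strings $X_1,\ldots,X_n$ with $g(X_i)=x_i$, where $g$ is the \emph{inner} function. The resulting problem is written $f\circ g^n$. One expects its cost to be the cost of $f$ times the cost of $g$. For Boolean functions this is a basic theorem of quantum query complexity: $Q(f\circ g^n)=\Theta(Q(f)Q(g))$~\cite{HLS07,Rei11,LMRSS11}.

In optimization and learning, however, the outer problem is usually a \emph{relation}, since there are many acceptable approximate answers. Relations are harder to handle, because their error probability cannot be reduced by a majority vote. For randomized algorithms the product rule actually fails for relations~\cite{GLSS19}, and even for partial functions~\cite{BB20}. For quantum algorithms, Belovs and Lee~\cite{BL20} proved it under the assumption that $f$ is \emph{efficiently verifiable}, meaning that checking a proposed answer takes $o(Q(f))$ queries.

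The lower bounds of Chen and de Wolf~\cite{CW21} for norm-constrained linear regression show both the use of this theorem and its limits. Their inner function decides whether a column of the data matrix is biased. Their outer relation asks for a set that differs in at most $w/200$ places from the set of $w$ biased columns. For Ridge they take $w=\lfloor d/2\rfloor$ out of $d$ columns. Checking an answer is then an exact threshold problem that costs $\Theta(d)$ queries, as much as finding one, so the verifiability assumption is not met. This raises the question whether the product rule holds for all outer problems, and whether it holds away from constant error probability.

\subsection{Our results}

We answer both questions by comparing the two kinds of access directly, without reference to an outer problem. Table~\ref{tab} shows what this gives for relations. All our bounds count queries only.

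\begin{table}[hbt]
\centering
\renewcommand{\arraystretch}{1.4}
\small
\begin{tabular}{|l|l|l|}
\hline
\textbf{Outer problem} & \textbf{Upper bound} & \textbf{Lower bound}\\
\hline
Function or efficiently verifiable & $O(kQ(g))$ & $\Omega(kQ(g))$\\[-1ex]
relation, constant error & \cite{Rei11,LMRSS11,BL20} & \cite{HLS07,LMRSS11,BL20}\\
\hline
Any relation, earlier & $O(k\log(k/\delta)\,Q(g))$ (majority vote) & $\Omega(k)$ (trivial)\\[-1ex]
 & $\mathrm{poly}(1/\delta)\cdot kQ(g)$~\cite{BJY24} & \\
\hline
Any relation [\emph{this work}] & $O((k+\log(1/\delta))\,Q(g))$ & $\Omega(\delta^{O(1/k)}\,kQ(g))$\\
\hline
\end{tabular}
\caption{Quantum query complexity of $f\circ g^n$. Here $k$ is the complexity of $f$, and $\delta$ is the allowed change in error probability. See Corollary~\ref{cor:composition} for the precise statement.}
\label{tab}
\end{table}

\subsubsection{Simulation in both directions}

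Given distributions $\mu_0,\mu_1$ and a string $x$, write $\mu_x=\mu_{x_1}\times\cdots\times\mu_{x_n}$. The following is our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For every non-constant partial Boolean function $g$ there are distributions $\mu_0$ on $g^{-1}(0)$ and $\mu_1$ on $g^{-1}(1)$ such that for all integers $n,k\geq1$:
\begin{enumerate}
\item[(a)] For every algorithm $\mathcal A$ that makes $T$ queries to $X=(X_1,\ldots,X_n)$ there is an algorithm $\mathcal B$ that makes fewer than $k$ queries to $x$ such that, for every $x\in\{0,1\}^n$, the states $\mathcal B(x)$ and $\E_{X\sim\mu_x}[\mathcal A(X)]$ have trace distance at most
\[
\left(\frac{CT}{k\,Q(g)}\right)^{k/C}.
\]
\item[(b)] For every algorithm $\mathcal B$ that makes $k$ queries to $x$ and every $\delta\in(0,1/2]$, there is an algorithm $\mathcal A$ with at most $C(k+\log(1/\delta))Q(g)$ queries such that, for all $X_1,\ldots,X_n$ in the domain of $g$, the states $\mathcal A(X)$ and $\mathcal B(g(X_1),\ldots,g(X_n))$ have trace distance at most $\delta$.
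\end{enumerate}
\end{theorem}

In particular, $O(T/Q(g)+\log(1/\delta))$ queries suffice for error $\delta$ in part~(a). The theorem is about output states, so it applies to relations, sampling problems, and average-case problems under any distribution on $x$. Its error is exponentially small, so it also applies to algorithms with very small failure probability or very small success probability.

The main idea for part~(a) is to use an adversary matrix $\Gamma$ of $g$ as a Hamiltonian. If $\norm{\Gamma}=1$, then the unitary $e^{\ii\pi\Gamma/2}$ takes a superposition of 0-inputs \emph{exactly} to a superposition of 1-inputs, and it commutes with a query up to $O(1/Q(g))$. The simulator keeps each $X_i$ in superposition and works in the frame rotated by this unitary. In that frame the initial state does not depend on $x$, and each query depends on one bit $x_i$ only through a rotation by an angle $O(1/Q(g))$. These weak queries can then be merged into few ordinary ones.

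For part~(b) we prove that every $k$-query algorithm can be run on a coherent bounded-error subroutine in place of its oracle, with $O(k+\log(1/\delta))$ calls and final error $\delta$ (Theorem~\ref{thm:robust}).

\subsubsection{Arbitrary distributions}

In statistical problems the distributions are given to us, and there may be more than two. Suppose that any two members of a finite family $(\mu_a)_{a\in\Sigma}$ take at least $A$ queries to distinguish, even with unlimited independent samples. We show that part~(a) then holds for this family, with $A$ in place of $Q(g)$ and with no dependence on $|\Sigma|$ (Theorem~\ref{thm:dist}). Thus a lower bound for testing two hypotheses multiplies with every lower bound for the noiseless problem. For two distributions and enough samples, this rate is optimal up to a constant.

\subsubsection{Applications}

Section~\ref{sec:app} gives short derivations of direct product theorems and XOR lemmas for Boolean functions. It also shows that every De Morgan formula of size $N$ can be evaluated with error $\eps$ using $O(\sqrt{N\log(1/\eps)})$ queries. Finally, it supplies the composition step for Ridge and strengthens both bounds of~\cite{CW21}. For $1/d\leq\eps\leq1/256$ and a small constant $c$, an algorithm for Ridge with $cd/\eps$ queries has success probability at most $2^{1-cd}$, and an algorithm for Lasso with $c\sqrt d/\eps^{1.5}$ queries has success probability at most $2^{1-c/\eps}$.

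\subsection{Related work}

Earlier composition lower bounds combine an adversary matrix for $f$ with one for $g$~\cite{HLS07,LMRSS11,BL20}. Ben-David and Ebtehaj~\cite{BE26} recently used this approach to prove distributional composition theorems with a function as the outer problem. We use no adversary matrix for $f$. Simulating the composed algorithm instead is the usual approach for randomized algorithms~\cite{GLSS19,BB20}. That an adversary matrix nearly commutes with queries is the heart of the adversary method~\cite{HLS07}; to our knowledge, exponentiating it to obtain an exact change of frame is new. For exact quantum algorithms the product rule fails~\cite{PP26}.

H{\o}yer, Mosca, and de Wolf~\cite{HMW03} and Buhrman, Newman, R\"ohrig, and de Wolf~\cite{BNRW07} showed that search and input recovery tolerate bounded-error subroutines at constant overhead. Sherstov~\cite{She13} showed that a bounded polynomial of degree $k$ can be made robust to noise with degree $O(k+\log(1/\delta))$. Theorem~\ref{thm:robust} is the counterpart of that result for algorithms. Its proof uses the transducers of Belovs, Jeffery, and Yolcu~\cite{BJY24} and a version of the purifier of Belovs and Jeffery~\cite{BJ25}. What we add is an analytic continuation that makes the error exponentially small.

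The conversion of weak queries to ordinary ones goes back to~\cite{CGMSY09,LMRSS11,BCCKS14}. Chen, Gao, Wang, and Zhou~\cite{CGWZ26} obtained optimal error dependence for time-dependent Hamiltonians by taking weighted combinations of runs of a transducer. Theorems~\ref{thm:clock} and~\ref{thm:weak} follow that idea. We claim no novelty for them, but give full proofs in the form we need.

\section{Preliminaries}

We write $\norm{\cdot}$ for the Euclidean and operator norms, $[A,B]=AB-BA$, and $\log$ for the base-2 logarithm. Constants hidden in $O$, $\Omega$, and $\Theta$ are absolute unless stated otherwise.

\subsection{Computational model}

An input is a string $X\in\Lambda^N$ over a finite alphabet $\Lambda=\mathbb Z_q$. A query is the unitary
\[
O_X:\ket{j,b}\mapsto e^{2\pi\ii bX_j/q}\ket{j,b}.
\]
Up to a Fourier transform this is the oracle that adds $X_j$ to a register. Controlled and inverse queries also cost one query. An algorithm alternates queries with input-independent unitaries and outputs some of its registers. We write $\mathcal A(X)$ for the resulting mixed state.

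A circuit \emph{implements $U$ with error $\delta$} if it maps every unit vector $\xi\otimes\ket0$ to within distance $\delta$ of $(U\xi)\otimes\ket0$. The trace distance between the outputs is then at most $\delta$ as well.

We will use the fact that after $k$ queries to $x\in\{0,1\}^n$, the amplitudes are multilinear polynomials in $x$ of degree at most $k$~\cite{BBCMW01}.

\subsection{Relations and the adversary bound}

A relation is a set $f\subseteq S\times Z$, with $S\subseteq\{0,1\}^n$ and $Z$ finite, in which every $x\in S$ has at least one valid answer. We let $Q_\eps(f)$ be the least number of queries needed to output a valid answer with probability at least $1-\eps$ on every $x\in S$, and we put $Q=Q_{1/10}$.

A partial Boolean function is a map $g:D\to\{0,1\}$ with $D\subseteq\Lambda^N$. We always assume that $g$ takes both values. The inputs of $f\circ g^n$ are the $X\in D^n$ for which $x=(g(X_1),\ldots,g(X_n))$ lies in $S$, and the valid answers for $X$ are those for $x$.

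The tightness of the negative-weight adversary bound can be stated as follows.

\begin{theorem}[\cite{Rei11,LMRSS11}]\label{thm:adv}
For every $g:D\to\{0,1\}$ there is a real symmetric matrix $\Gamma$, indexed by $D$, such that $\Gamma_{XY}=0$ whenever $g(X)=g(Y)$, $\norm\Gamma=1$, and $\norm{\Gamma_j}=O(1/Q(g))$ for all $j$. Here $\Gamma_j$ is $\Gamma$ with the entries for which $X_j=Y_j$ set to zero.
\end{theorem}

\subsection{Transducers and their transfer functions}

Both simulations use the following version of the transducers of~\cite{BJY24}.

\begin{definition}
A \emph{transducer} on $\cH$ consists of an input-independent unitary $S$ on $\cH\oplus\cL$ and an input-dependent unitary $G$ on $\cL$. Write $S$ in blocks $S_{00},S_{01},S_{10},S_{11}$, where index $0$ refers to $\cH$. The \emph{transfer function} is
\[
F(z)=\sum_{m\geq0}F_mz^m\quad(|z|<1),\qquad F_0=S_{00},\quad F_m=S_{01}G(S_{11}G)^{m-1}S_{10}\ \ (m\geq1).
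\]
\end{definition}

For $|z|<1$, we have $F(z)\xi=\xi'$ if and only if there is a $v\in\cL$ with
\begin{equation}\label{eq:fixed}
S(\xi\oplus zGv)=\xi'\oplus v.
\end{equation}
Indeed, the second component forces $v=(I-zS_{11}G)^{-1}S_{10}\xi$. Comparing norms in~\eqref{eq:fixed} gives $\norm{F(z)}\leq1$.

Transducers $(S,G)$ and $(S',G')$ on $\cH$ can be put \emph{in series}: on $\cH\oplus\cL\oplus\cL'$ take the unitaries $S'S$ and $G\oplus G'$. By~\eqref{eq:fixed}, the new transfer function is the product of the two old ones. An input-independent unitary is a transducer with $\cL=0$. In our applications the direct sum of all the $G$'s costs no more queries than a single one.

The next theorem turns a transducer into an ordinary circuit. We will apply it when $F$ continues analytically to $z=1$ and $U=F(1)$.

\begin{theorem}\label{thm:clock}
Let $(S,G)$ have transfer function $F$, let $U$ be a unitary on $\cH$, and let $\ell\geq1$ be an integer. Suppose that
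\begin{equation}\label{eq:integral}
\mathcal E_u=\frac1{2\pi\ii}\oint_{|z|=1/4}\frac{U-F(z)}{1-z}\left(\frac{1+z}{2z}\right)^{\ell}\frac{dz}{z^{u+1}}
\end{equation}
has norm at most $\gamma$ for all $u\in\{0,\ldots,\ell-1\}$. Then a circuit that depends only on $S$ and $\ell$ implements $U$ with error $4\sqrt\gamma$, using $12\ell$ controlled applications of $G$ and $G^\dagger$.
\end{theorem}

\begin{proof}
Let $P_m=F_0+\cdots+F_m$. The coefficient of $z^m$ in $(U-F(z))/(1-z)$ is $U-P_m$. Let $y$ have the binomial distribution $\mathrm{Bin}(\ell,1/2)$. Then $\E[z^{-y}]=((1+z)/(2z))^\ell$, so $\mathcal E_u=U-\E_y[P_{y+u}]$. Taking $u$ uniform, the operator $P=\E_{y,u}[P_{y+u}]$ satisfies $\norm{P-U}\leq\gamma$.

We work in $(\mathbb C^{4\ell}\otimes\cH)\oplus\cL$ and call the first register the clock. For $t=0,\ldots,4\ell-1$ in turn, apply $G$ to $\cL$ and then $S$ to $(\ket t\otimes\cH)\oplus\cL$. The block of this unitary from clock value $t$ to clock value $t'$ is $F_{t'-t}$ if $t'\geq t$, and is zero otherwise. Start the clock in the uniform superposition over all $4\ell$ values, and project it at the end onto the uniform superposition over $y,\ldots,y+\ell-1$. The resulting operator on $\cH$ is
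\[
\frac1{2\ell}\sum_{u=0}^{\ell-1}P_{y+u}.
\]
Now add a register holding $y$, prepared with amplitudes $\sqrt{\Pr[y]}$ at the start and unprepared at the end. This gives a unitary $V$ with $4\ell$ applications of $G$ whose block on $\cH\otimes\ket0$ is $B=P/2$.

We finish with oblivious amplitude amplification~\cite{BCCKS14}. Let $\Pi$ project onto $\cH\otimes\ket0$. Expanding the product shows that $-V(I-2\Pi)V^\dagger(I-2\Pi)V$ has block $3B-4BB^\dagger B$. This expression equals $U$ when $B=U/2$, so it is within $(3+12)\gamma/2\leq8\gamma$ of $U$. On a unit vector $\xi$, the inner product of the output with $(U\xi)\otimes\ket0$ therefore has real part at least $1-8\gamma$. Their squared distance is at most $16\gamma$.
\end{proof}

\section{Quantum algorithm for composed problems}\label{sec:upper}

In this section we prove Theorem~\ref{thm:main}(b). A \emph{bounded-error subroutine} for $x\in\{0,1\}^n$ is a unitary $V=\sum_i\proj i\otimes V_i$, with each $V_i$ acting on a space $\cK$, such that measuring the first qubit of $V_i\ket0$ gives $x_i$ with probability at least $9/10$.

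\subsection{One exact query from a bounded-error subroutine}

We start with a quantum walk on a half-line, as in~\cite{BJ25}. The property we need is that its transfer function stays bounded on a \emph{fixed} disc around $1$.

\begin{theorem}\label{thm:purifier}
There is a transducer whose unitary $G$ uses $V$ and $V^\dagger$ once each, and whose transfer function continues analytically to a neighbourhood of the disc $|z-1|\leq1/2$. On this disc $\norm{F(z)}\leq3$, and $F(1)=O_x$.
\end{theorem}

\begin{proof}
Let $\cH$ consist of the query registers $\ket{i,b}$ and any workspace. Let $Z$ be the Pauli matrix on the first qubit of $\cK$, and define the reflection
\[
J=\sum_{i,b}\proj{i,b}\otimes V_i^\dagger Z^bV_i
\]
on $\cH\otimes\cK$. The space $\cL$ is a direct sum of copies of $\cH\otimes\cK$, called sites $m=1,2,\ldots$. On site $m$, let $G$ act as $\sigma_mJ$, where $\sigma_m=(-1)^{m+1}$.

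At an odd site we call $\cH\otimes\ket0$ the left part and its orthogonal complement the right part. At an even site the names are exchanged. The unitary $S$ swaps $\cH$ with the left part of site~1, and for every $m$ it swaps the right part of site $m$ with the left part of site $m+1$.

Fix a basis vector $\xi$ of $\cH$ with query registers $\ket{i,b}$, and let $e_0=\xi\otimes\ket0$. The number $s=\langle e_0,Je_0\rangle$ satisfies $(-1)^{bx_i}s\geq4/5$. Put $c=\sqrt{1-s^2}$. There is a unit vector $e_1$ orthogonal to $\cH\otimes\ket0$ with
\[
Je_0=se_0+ce_1,\qquad Je_1=ce_0-se_1
\]
(if $c=0$, take $e_1=0$). We look for a solution $v$ of~\eqref{eq:fixed} that lies in the span of $e_0,e_1$ at every site. Let $\alpha_m$ and $\beta_m$ be its left and right coefficients at site $m$. With $\xi'=\phi\xi$, Equation~\eqref{eq:fixed} reads
\begin{align*}
\alpha_1&=1, & \phi&=z(s\alpha_1+c\beta_1),\\
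\alpha_{m+1}&=z(\sigma_mc\alpha_m-s\beta_m), & \beta_m&=z(s\alpha_{m+1}+\sigma_{m+1}c\beta_{m+1}).
\end{align*}
For real $z\in(0,1)$, define
\begin{equation}\label{eq:phi}
\kappa=\frac{1/z-z}{2s},\qquad \phi=\mathrm{sign}(s)\sqrt{1+\kappa^2}-\kappa,
\end{equation}
and $\lambda=zc/(1+zs\phi)$. Then $s\phi>0$, so $0\leq\lambda<1$. Also $zs\phi^2+(1-z^2)\phi-zs=0$, which rearranges to $\phi=z(s+c\lambda\phi)$. It follows that $\alpha_{m+1}=\sigma_m\lambda\alpha_m$ and $\beta_m=\phi\alpha_{m+1}$ satisfy all the equations above, and this solution is square-summable. Hence $F(z)$ is diagonal with entries given by~\eqref{eq:phi}.

For complex $z$ with $|z-1|\leq1/2$ we have $|1/z-z|=|1-z|\,|1+1/z|\leq3/2$, so $|\kappa|\leq15/16$. With the principal square root, \eqref{eq:phi} is therefore analytic near this disc, and $|\phi|\leq\sqrt2+1<3$ on it. By the identity theorem it agrees with $F$ where the disc meets $|z|<1$. At $z=1$ it equals $\mathrm{sign}(s)=(-1)^{bx_i}$.
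\end{proof}

\subsection{Many queries with exponentially small error}

Next we replace every query of an algorithm by the above transducer.

\begin{theorem}\label{thm:robust}
Let $U_x$ be a circuit with $k$ queries to $x\in\{0,1\}^n$, and let $\delta\in(0,1/2]$. There is a circuit that, given any bounded-error subroutine $V$ for $x$, implements $U_x$ with error $\delta$ using $O(k+\log(1/\delta))$ applications of $V$ and $V^\dagger$.
\end{theorem}

\begin{proof}
Put $k$ copies of the transducer of Theorem~\ref{thm:purifier} in series with the input-independent unitaries of $U_x$. The combined $G$, also in controlled form, still uses $V$ and $V^\dagger$ once each. The combined transfer function has $F(1)=U_x$. Its norm is at most $1$ for $|z|<1$, and at most $3^k$ for $|z-1|\leq1/2$.

Take $U=U_x$ in~\eqref{eq:integral}. The singularity at $z=1$ is removable, so we may move the contour to the boundary of the union of the discs $|z|\leq0.99$ and $|z-1|\leq1/2$. This contour has length at most $3\pi$, and on it $|z|\geq0.99$ and $|1-z|\geq1/2$. Using $|1+z|^2=2+2|z|^2-|1-z|^2$, we get
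\[
\left|\frac{1+z}{2z}\right|^2\leq\frac12+\frac7{16|z|^2}<0.99^4.
\]
Moreover $|z|^{-u-1}\leq0.99^{-\ell}$ and $\norm{U-F(z)}/|1-z|\leq4\cdot3^k$. Hence $\norm{\mathcal E_u}\leq6\cdot3^k\cdot0.99^\ell$, which is at most $\delta^2/16$ for some $\ell=O(k+\log(1/\delta))$. Now apply Theorem~\ref{thm:clock}.

One step moves amplitude by at most one site. We can therefore cut each half-line after site $4\ell+1$ without changing the block $B$ in the proof of that theorem, which makes the circuit finite.
\end{proof}

Running a bounded-error algorithm for $g$ on $X_i$, controlled on $i$, is a bounded-error subroutine that costs $Q(g)$ queries. This proves Theorem~\ref{thm:main}(b).

\section{Quantum query lower bounds for composed problems}\label{sec:lower}

In this section we prove Theorem~\ref{thm:main}(a). We first construct the hard distributions together with a unitary that maps one to the other. We then show how to merge weak queries, and finally combine the two.

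\subsection{Rotating 0-inputs into 1-inputs}

For a distribution $\mu$ on $\Lambda^N$, let $\ket\mu=\sum_X\sqrt{\mu(X)}\ket X$. Let $O=\sum_XO_X\otimes\proj X$ be the query controlled on a register that holds the input.

\begin{definition}
An \emph{$\eta$-rotation from $\mu$ to $\nu$} is a unitary $W$, acting on the input register and a finite-dimensional ancilla, such that $W\ket\mu\ket0=\ket\nu\ket0$ and $\norm{[W,O]}\leq\eta$.
\end{definition}

To obtain an $\eta$-rotation, it is enough to have $\norm{[W,O]}\leq\eta$ and $W\varphi=\psi$ for \emph{some} unit vectors $\varphi,\psi$ whose input registers are distributed as $\mu,\nu$. The reason is that $\varphi$ and $\psi$ can be obtained from $\ket\mu\ket0$ and $\ket\nu\ket0$ by unitaries controlled on $X$, and such unitaries commute with $O$.

\begin{theorem}\label{thm:rotation}
For every partial Boolean function $g$ there are distributions $\mu_0$ on $g^{-1}(0)$ and $\mu_1$ on $g^{-1}(1)$ with an $O(1/Q(g))$-rotation from $\mu_0$ to $\mu_1$.
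\end{theorem}

\begin{proof}
Take $\Gamma$ from Theorem~\ref{thm:adv} and extend it by zeros to $\Lambda^N$. Its block between $g^{-1}(0)$ and $g^{-1}(1)$ has norm~1. A top pair of singular vectors gives unit vectors $\varphi$ on $g^{-1}(0)$ and $\psi$ on $g^{-1}(1)$ with $\Gamma\varphi=\psi$ and $\Gamma\psi=\varphi$. Put $\mu_0(X)=|\varphi_X|^2$ and $\mu_1(X)=|\psi_X|^2$. Since $e^{\ii t\Gamma}\varphi=\cos(t)\varphi+\ii\sin(t)\psi$, the unitary
\[
W=-\ii\,e^{\ii\pi\Gamma/2}
\]
maps $\varphi$ to $\psi$.

When the query registers hold $\ket{j,b}$, the operator $O$ acts on the input register as a diagonal unitary $D_{j,b}$ whose entry at $X$ depends only on $X_j$. So $D_{j,b}$ commutes with $\Gamma-\Gamma_j$, and $\norm{[\Gamma,O]}\leq2\max_j\norm{\Gamma_j}$. The identity
\[
[e^{\ii t\Gamma},O]=\ii\int_0^te^{\ii t'\Gamma}[\Gamma,O]e^{\ii(t-t')\Gamma}\,dt'
\]
now gives $\norm{[W,O]}\leq\pi\max_j\norm{\Gamma_j}=O(1/Q(g))$.
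\end{proof}

\subsection{Merging weak queries}

Let $x\in\Sigma^n$ for a finite alphabet $\Sigma$. A \emph{weak query of strength $\eta$} is a unitary
\[
R=\sum_i\proj i\otimes e^{\ii H_{i,x_i}},
\]
where the $H_{i,a}$ are known Hermitian operators of norm at most $\eta$. Different weak queries may use different operators.

\begin{theorem}\label{thm:weak}
There is an absolute constant $C_1$ with the following property. Let $U_x$ be a product of input-independent unitaries and weak queries of total strength $\tau$. For every integer $k\geq\max\{1,C_1\tau\}$, one can implement $U_x$ with error $(C_1\tau/k)^{k/C_1}$ using fewer than $k$ ordinary queries to $x$.
\end{theorem}

\begin{proof}
Let $C_1=48\cdot256\cdot2400$. Omitting all weak queries causes error at most $\tau$, which suffices if $\tau=0$ or $k\leq24$. Otherwise let $\ell=\lfloor(k-1)/24\rfloor\geq k/48$ and $r=\sqrt{80\tau/\ell}<1/2$. By splitting weak queries into equal pieces, we may assume that each has positive strength at most $r^2/128$.

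Consider one weak query $R$ of strength $\eta$. Put $\alpha=16\eta/r\leq r/8$ and $a=1-\alpha$. Take $\cL=\cH$ and
\[
S=\begin{pmatrix}a&\sqrt{1-a^2}\\ \sqrt{1-a^2}&-a\end{pmatrix},\qquad G=(R-aI)(I-aR)^{-1}.
\]
The operator $G$ is unitary, because $w\mapsto(w-a)/(1-aw)$ preserves the unit circle. The transfer function is
\[
F_R(z)=(aI+zG)(I+azG)^{-1}=I+\alpha(zG-I)(I+azG)^{-1},
\]
and $F_R(1)=R$.

Since $G-I=(1+a)(R-I)(I-aR)^{-1}$, we have $\norm{G-I}\leq2\eta/\alpha=r/8$. So every eigenvalue $w$ of $G$ has $|1-aw|\leq r/4$. For $|1+z|\geq r$ this gives
\[
|1+azw|\geq a|1+z|-|1-aw|\geq|1+z|/2.
\]
Thus $F_R$ is analytic and bounded on the region $|1+z|\geq r$. On the circle $|1+z|=r$ we have $|zw-1|\leq5/2$, and hence $\norm{F_R(z)}\leq1+5\alpha/r=1+80\eta/r^2$.

Put all these transducers in series with the input-independent unitaries. The combined transfer function $F$ is analytic and bounded on $|1+z|\geq r$, and $F(1)=U_x$. On the circle $|1+z|=r$ its norm is at most $e^{80\tau/r^2}=e^\ell$. The combined $G$ costs two queries: compute $x_i$, apply a known unitary that depends on $i$, $x_i$, and the position in the series, and uncompute $x_i$.

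With $U=U_x$, the integrand of~\eqref{eq:integral} has a removable singularity at $1$ and is $O(|z|^{-2})$ at infinity. Up to sign, we may therefore integrate over $|1+z|=r$ instead. There $|z|\geq1/2$ and $|1-z|\geq3/2$, so
\[
\norm{\mathcal E_u}\leq r\cdot\frac{2e^\ell}{3/2}\cdot r^\ell\cdot2^\ell\leq(2er)^\ell\leq\left(\frac{2400\tau}\ell\right)^{\ell/2}.
\]
Theorem~\ref{thm:clock} gives a circuit with $24\ell<k$ queries and error at most
\[
4\left(\frac{2400\tau}\ell\right)^{\ell/4}\leq\left(\frac{C_1\tau}k\right)^{\ell/4}\leq\left(\frac{C_1\tau}k\right)^{k/C_1}.\qedhere
\]
\end{proof}

\subsection{The simulation and the composition theorem}

We state the simulation for a general alphabet, since we will use it again in Section~\ref{sec:dist}.

\begin{theorem}\label{thm:simulation}
There is an absolute constant $C_2$ with the following property. Let $(\mu_a)_{a\in\Sigma}$ be a finite family of distributions on $\Lambda^N$, with $0\in\Sigma$. Suppose that for every $a$ there is an $\eta$-rotation from $\mu_0$ to $\mu_a$. Then for every $T$-query algorithm $\mathcal A$ and every integer $k\geq1$, there is an algorithm $\mathcal B$ with fewer than $k$ queries such that, for all $x\in\Sigma^n$, the states $\mathcal B(x)$ and $\E_{X\sim\mu_x}[\mathcal A(X)]$ have trace distance at most $(C_2\eta T/k)^{k/C_2}$.
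\end{theorem}

\begin{proof}
Call the rotations $W_a$. By adding unused ancillas we may assume that they act on the same space. Introduce $n$ copies of this space, the $i$th in state $\ket{\mu_{x_i}}\ket0$, and answer the queries of $\mathcal A$ by
\[
\mathbf O=\sum_i\proj i\otimes O^{(i)},
\]
where $O^{(i)}$ is controlled on the $i$th copy. The copies are used only as controls in the computational basis. Hence the output state is exactly $\E_{X\sim\mu_x}[\mathcal A(X)]$.

Let $\mathbf W=W_{x_1}\otimes\cdots\otimes W_{x_n}$. Applying $\mathbf W^\dagger$ at the end does not change the output state, and $\mathbf W$ commutes with the input-independent unitaries of $\mathcal A$. So we obtain the same output if we start every copy in $\ket{\mu_0}\ket0$ and answer each query by
\[
\mathbf W^\dagger\mathbf O\mathbf W=\sum_i\proj i\otimes(W_{x_i}^\dagger OW_{x_i})^{(i)}=\mathbf O\cdot\sum_i\proj i\otimes E_{x_i}^{(i)},\qquad\text{where }E_a=O^\dagger W_a^\dagger OW_a.
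\]
The first equality holds because, in the $i$th term, the rotations on all other copies cancel.

The new initial state and the operator $\mathbf O$ do not depend on $x$. Moreover $\norm{E_a-I}=\norm{[W_a,O]}\leq\eta$, so $E_a=e^{\ii H_a}$ with $\norm{H_a}\leq\pi\eta/2$. We have thus written the computation exactly as a circuit of weak queries with total strength $\tau=\pi\eta T/2$. Take $C_2=2C_1$. If $k\geq C_1\tau$, apply Theorem~\ref{thm:weak}. Otherwise the claimed bound exceeds~1 and there is nothing to prove.
\end{proof}

Theorems~\ref{thm:rotation} and~\ref{thm:simulation} together prove Theorem~\ref{thm:main}(a). We can now state the composition theorem.

\begin{corollary}\label{cor:composition}
Let $f$ be any relation, $g$ any non-constant partial Boolean function, $\eps\geq0$, and $\delta\in(0,1/2]$. Then
\[
Q_{\eps+\delta}(f\circ g^n)\leq C\,\bigl(Q_\eps(f)+\log(1/\delta)\bigr)\,Q(g),
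\]
and if $k=Q_{\eps+\delta}(f)\geq1$, then
\[
Q_\eps(f\circ g^n)\geq\frac{\delta^{C/k}}C\cdot k\,Q(g).
\]
\end{corollary}

\begin{proof}
The first inequality is Theorem~\ref{thm:main}(b), and it is trivial if $Q_\eps(f)=0$. For the second, apply Theorem~\ref{thm:main}(a) to an algorithm for $f\circ g^n$ with error $\eps$ and $T$ queries. This solves $f$ with fewer than $k$ queries and error at most $\eps+(CT/(kQ(g)))^{k/C}$. By the definition of $k$, the second term exceeds $\delta$.
\end{proof}

The factor $\delta^{C/k}$ is bounded below by a positive constant if $\delta$ is fixed, and also if $\delta\geq2^{-k}$. When $f$ is a Boolean function and $\eps\leq1/10$, majority voting shows that $Q_{\eps/2}(f)$ and $Q_{2\eps}(f)$ are within a constant factor. So in that case $Q_\eps(f\circ g^n)=\Theta(Q_\eps(f)Q(g))$ whenever $Q_\eps(f)\geq\log(1/\eps)$.

\paragraph{The dependence on $\delta$ cannot be removed.}
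For the lower bound, let $f$ be parity and let $g$ be OR on $N$ bits. In each block, query one random position. Guess~1 if it holds a~1, and otherwise guess~1 with probability $(N-1)/(2N-1)$. Each guess is correct with probability at least $N/(2N-1)$, so $n$ queries compute $f\circ g^n$ with error at most $\eps=\frac12-\frac12(2N-1)^{-n}$. Parity needs $n/2$ queries for every error below $1/2$~\cite{BBCMW01}. Hence $Q_\eps(f\circ g^n)\leq2Q_\eps(f)$, although $Q(g)=\Theta(\sqrt N)$.

For the upper bound, let $f$ be the identity on one bit, and let $g$ distinguish Hamming weight at most $N/10$ from weight at least $9N/10$. Then $Q_0(f)=Q(g)=1$. Run a $T$-query algorithm for $g$ with error $\delta$ on independent bits of mean $p$, with $N$ large. Its acceptance probability is a polynomial in $p$ of degree at most $2T$, which lies in $[0,2\delta]$ for $p\leq1/20$ and is at least $1-\delta$ at $p=1$. The extremal property of Chebyshev polynomials forces $T=\Omega(\log(1/\delta))$ for small $\delta$.

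\section{From Boolean functions to arbitrary distributions}\label{sec:dist}

So far we were free to choose the distributions. Here we consider distributions that are given in advance and whose supports may overlap. For distributions $\mu,\nu$ on $\Lambda^N$, consider the task of deciding whether a list of $M$ independent samples comes from $\mu$ or from $\nu$. A query reads one symbol of one sample. Let $Q_\infty(\mu,\nu)$ be the least number of queries that, for some $M$, gives success probability at least $9/10$ in both cases. It is infinite if $\mu=\nu$.

We reduce to the Boolean case by picking a random entry of a worst-case list, in the spirit of the worst-case to average-case reduction of~\cite{CW21}.

\begin{theorem}\label{thm:pair}
For all distributions $\mu\neq\nu$ on $\Lambda^N$ there is an $O(1/Q_\infty(\mu,\nu))$-rotation from $\mu$ to $\nu$.
\end{theorem}

\begin{proof}
Define a partial function $g_M$ on lists of $M$ strings. Its value is~0 if the empirical distribution of the list is within total variation distance $M^{-1/3}$ of $\mu$, and~1 if it is that close to $\nu$. For large $M$ this is well defined, and a list of independent samples has the corresponding value with probability at least $0.99$. The majority of three runs of an algorithm for $g_M$ then distinguishes $\mu$ from $\nu$. Hence $Q(g_M)\geq Q_\infty(\mu,\nu)/3$.

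Theorem~\ref{thm:rotation} gives an $\eta$-rotation $W$ between distributions on $g_M^{-1}(0)$ and $g_M^{-1}(1)$, where $\eta=O(1/Q_\infty(\mu,\nu))$. Add a register in uniform superposition over $m\in\{1,\ldots,M\}$, on which $W$ acts trivially. Reorder the basis so that the $m$th entry of the list is the input register and everything else is ancilla. For each fixed $m$, a query to this entry is a restriction of a query to the list, so the commutator with $W$ still has norm at most $\eta$. We obtain an $\eta$-rotation from some $\mu'$ to some $\nu'$. These are averages of empirical distributions, so they are within $M^{-1/3}$ of $\mu$ and $\nu$ respectively.

The plane rotation that takes $\ket\mu$ to $\ket{\mu'}$ is within $\norm{\ket\mu-\ket{\mu'}}\leq\sqrt2M^{-1/6}$ of the identity, and the same holds for $\ket{\nu'}$ and $\ket\nu$. Commutator norms are subadditive under products of unitaries. So there is an $(\eta+4\sqrt2M^{-1/6})$-rotation from $\mu$ to $\nu$, and it remains to take $M$ large.
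\end{proof}

\begin{theorem}\label{thm:dist}
Let $(\mu_a)_{a\in\Sigma}$ be a finite family of distributions on $\Lambda^N$. For $x\in\Sigma^n$, let the data consist of $M$ independent samples from $\mu_{x_i}$ for each $i$, and average output states over the data.
\begin{enumerate}
\item[(a)] Suppose $Q_\infty(\mu_a,\mu_b)\geq A$ for all $a\neq b$. Then for all $M,k\geq1$, every $T$-query algorithm on the data can be simulated with fewer than $k$ queries to $x$, to within trace distance $(C_3T/(kA))^{k/C_3}$ for every $x$. Here $C_3$ is an absolute constant.
\item[(b)] Suppose $\Sigma=\{0,1\}$ and $\mu_0\neq\mu_1$. Let $\delta\in(0,1/2]$, and let $M$ be large enough in terms of $\mu_0,\mu_1,n,\delta$. Then every $k$-query algorithm on $x$ can be simulated to within trace distance $\delta$ by $O((k+\log(1/\delta))\,Q_\infty(\mu_0,\mu_1))$ queries to the data.
\end{enumerate}
\end{theorem}

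\begin{proof}
For (a), replacing each $\mu_a$ by its $M$-fold product does not change $Q_\infty$. Apply Theorem~\ref{thm:pair} to these products, using the identity when two of them coincide, and then apply Theorem~\ref{thm:simulation}.

For (b), the majority of three independent runs of an optimal distinguisher is a test with success probability at least $0.97$ on a batch of samples of some fixed size. Divide the samples for each $i$ into such batches, and run the test on a uniformly random batch. Suppose there are at least a large constant times $\log(2n/\delta)$ batches. By Hoeffding's inequality and a union bound, this procedure is a bounded-error subroutine for $x$, except with probability $\delta/2$ over the data. Now apply Theorem~\ref{thm:robust} with error $\delta/2$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Direct products and XOR lemmas}

Theorem~\ref{thm:main}(a) turns elementary facts about queries to $x$ into hardness amplification for every Boolean $g$. The next corollary includes, up to constants, the Boolean case of the strong direct product theorem, threshold direct product theorem, and XOR lemma of Lee and Roland~\cite{LR13}.

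\begin{corollary}\label{cor:product}
There is an absolute constant $c>0$ such that the following holds for every $g$, with $\mu_0,\mu_1$ as in Theorem~\ref{thm:main} and $X\sim\mu_x$.
\begin{enumerate}
\item[(a)] Let $x\in\{0,1\}^n$ be uniform. If an algorithm makes at most $cnQ(g)$ queries to $X$ and outputs a list of at most $2^{0.9n}$ strings, then the list contains $x$ with probability at most $2^{1-cn}$. In particular, this bounds the probability of guessing at least $3n/4$ bits of $x$ correctly.
\item[(b)] Let two distributions on $x$ have the same marginals on every set of $m$ bits. Then an algorithm with at most $cmQ(g)$ queries to $X$ distinguishes them with advantage at most $2^{1-cm}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), simulate with $k=\lceil n/200\rceil$. For small $c$, the simulation error is at most $2^{-k/C}\leq2^{-cn}$. The simulator makes at most $n/200$ queries, so its final states $\psi_x$ lie in a subspace of dimension at most $\sum_{j\leq n/200}\binom nj\leq2^{0.05n}$. Let $\Pi$ project onto this subspace, and let $M_L$ be the POVM element for the list $L$. The simulator succeeds with probability
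\[
2^{-n}\sum_L\sum_{x\in L}\langle\psi_x,M_L\psi_x\rangle\leq2^{-0.1n}\sum_L\mathrm{Tr}(\Pi M_L\Pi)\leq2^{-0.05n}.
\]
The last claim holds because a Hamming ball of radius $n/4$ has at most $2^{0.9n}$ elements.

For (b), simulate with $k=\lfloor m/2\rfloor+1$. The simulator's acceptance probability has degree at most $m$, so it has the same mean under both distributions. Each of the two simulation errors is at most $2^{-cm}$.
\end{proof}

In the other direction, Theorem~\ref{thm:main}(b) finds all of $x$ with probability at least $1-2^{-n}$ using $O(nQ(g))$ queries. So the success probability goes from exponentially small to exponentially close to~1 within a constant factor in the number of queries.

\subsection{Evaluating formulas with small error}

Buhrman, Cleve, de Wolf, and Zalka~\cite{BCWZ99} showed that OR on $N$ bits has complexity $\Theta(\sqrt{N\log(1/\eps)})$ for $2^{-N}\leq\eps\leq1/10$. Their upper bound extends to all formulas.

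\begin{corollary}
For $0<\eps\leq1/10$, every De Morgan formula with $N$ leaves can be evaluated with error $\eps$ using $O(\sqrt{N\log(1/\eps)})$ queries.
\end{corollary}

\begin{proof}
Let $k=\lceil\log(1/\eps)\rceil$. We may assume $k\leq N$, since otherwise we can read all variables. We use a standard decomposition of the formula tree, as in~\cite{Tal14}. Working upwards from the leaves, mark $O(k)$ vertices, including the root, so that cutting above each marked vertex leaves pieces of size $O(N/k)$. Also mark all lowest common ancestors of marked vertices. This at most doubles the number of pieces, and now each piece has at most two pieces directly below it.

Fixing the values that enter a piece from below gives at most four formulas of size $O(N/k)$. The values of all these $O(k)$ formulas determine the output. Each has a bounded-error algorithm with $O(\sqrt{N/k})$ queries~\cite{Rei11}. By Theorem~\ref{thm:robust}, we can compute all of them with total error $2^{-k}$ using $O(k\sqrt{N/k})$ queries.
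\end{proof}

\subsection{Lasso and Ridge with exponentially small success probability}

We return to the setting of~\cite{CW21}. An algorithm has query access to the entries of independent samples $(\xi,y)\in\mathbb R^d\times[-1,1]$ from an unknown distribution. It must find an $\eps$-minimizer of $L(\theta)=\E[(\langle\theta,\xi\rangle-y)^2]$. For Ridge, $\norm\xi_2\leq1$ and $\theta$ ranges over the unit $\ell_2$-ball. For Lasso, $\norm\xi_\infty\leq1$ and $\theta$ ranges over the unit $\ell_1$-ball. The hard distributions below are those of~\cite{CW21}, with a different choice of hidden set.

\begin{corollary}
There is an absolute constant $c>0$ such that for $1/d\leq\eps\leq1/256$ and any number of samples:
\begin{enumerate}
\item[(a)] every algorithm for Ridge with at most $cd/\eps$ queries has success probability at most $2^{1-cd}$ on some distribution;
\item[(b)] every algorithm for Lasso with at most $c\sqrt d/\eps^{1.5}$ queries has success probability at most $2^{1-c/\eps}$ on some distribution.
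\end{enumerate}
\end{corollary}

\begin{proof}
In both parts we choose an integer $h\geq2$, put $t=1/h$, and start from $d$ columns in $\{-1,1\}^{2h}$. A sample takes an independent random entry from each column and has $y=1$. These random choices are fixed in advance, so a query to the samples costs $O(1)$ queries to the columns. Distinguishing a column of mean $t$ from one of mean $0$, or from one of mean $-t$, takes $\Omega(h)$ queries~\cite{NW99}.

\emph{Ridge.} Let $h=\lfloor1/(16\eps)\rfloor$. Column $j$ has mean $(-1)^{x_j}t$, and we scale $\xi$ by $1/\sqrt d$. With $\theta^*_j=(-1)^{x_j}/\sqrt d$ and $\beta=\langle\theta,\theta^*\rangle$, the loss is
\[
L(\theta)=(1-t^2)\norm\theta^2/d+(1-t\beta)^2.
\]
An $\eps$-minimizer therefore satisfies
\[
\eps\geq L(\theta)-L(\theta^*)\geq-1/d+t(1-\beta)(2-t-t\beta)\geq-\eps+t(1-\beta).
\]
Hence $1-\beta\leq1/8$ and $\norm{\theta-\theta^*}^2\leq1/4$. Each wrong sign contributes at least $1/d$ to this squared distance, so the signs of $\theta$ give at least $3d/4$ bits of $x$. Apply Corollary~\ref{cor:product}(a) with $n=d$ and $Q(g)=\Omega(h)$.

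\emph{Lasso.} Let $h=\lfloor1/(128\eps)\rfloor$. Form $h$ groups of $\lfloor d/h\rfloor$ columns, and fix any remaining columns to have mean~0. If $x_i=0$, all columns of group $i$ have mean~0. If $x_i=1$, exactly one of them has mean $t$ instead. The function $g$ that maps a group to its bit is a search problem composed with the column problem, so $Q(g)=\Omega(h\sqrt{d/h})$ by Corollary~\ref{cor:composition}.

Let $B$ be the set of biased columns, so $|B|\leq h$. The loss is
\[
L(\theta)=\sum_{j\notin B}\theta_j^2+(1-t^2)\sum_{j\in B}\theta_j^2+\Bigl(1-t\sum_{j\in B}\theta_j\Bigr)^2.
\]
Its unconstrained minimizer $\theta^*$ is zero outside $B$ and equals $t/(1+t^2(|B|-1))\in[t/2,t]$ on $B$. In particular, $\theta^*$ lies in the unit $\ell_1$-ball. Since $L(\theta)-L(\theta^*)\geq(1-t^2)\norm{\theta-\theta^*}^2$, an $\eps$-minimizer has $\norm{\theta-\theta^*}^2\leq2\eps$. So at most $32\eps h^2\leq h/4$ coordinates have $|\theta_j-\theta^*_j|\geq t/4$.

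Guess $x_i=1$ exactly when group $i$ contains a coordinate with $\theta_j\geq t/4$. At most $h/4$ guesses are wrong. Apply Corollary~\ref{cor:product}(a) with $n=h$, noting that $hQ(g)=\Omega(\sqrt d/\eps^{1.5})$.
\end{proof}

\section{Future work}

Several questions remain.
\begin{itemize}
\item The simulator of Theorem~\ref{thm:main}(a) stores a superposition for each of the $n$ blocks and applies $e^{\ii\pi\Gamma/2}$, which may take many gates. For which $g$ can it be made efficient in time or space? This could transfer time-space tradeoffs from $f$ to $f\circ g^n$.
\item Does the theorem extend to different inner functions $g_1,\ldots,g_n$, in such a way that only the numbers $Q(g_1),\ldots,Q(g_n)$ matter?
\item For large $\Sigma$, the rate in Theorem~\ref{thm:dist}(a) is set by the pair that is easiest to distinguish. Is there a simple noiseless model that is equivalent in both directions to a general family of distributions?
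\end{itemize}

\end{document}
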